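# Beyond Variance Regularization in Data-Driven Multistage Stochastic Programming: Fractional-Moment Guarantees and Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for multistage stochastic linear programs with Markov data have error bounds proportional to the conditional standard deviation of the cost-to-go function. These bounds motivate variance regularization and χ² ambiguity sets. We show that the statistical difficulty is governed by a smaller quantity. For a smooth process of dimension $p$, it is the central moment of order $q=(p+4)/(p+2)$, which corresponds to a divergence of order $2+p/2$. We construct a scheme that gives each sample a bandwidth determined by its cost. With $N$ trajectories, the leading term of its suboptimality is $N^{-2/(p+4)}$ times the $L^q$ deviation accumulated by an optimal policy, up to logarithmic factors. A lower bound for arbitrary payoff distributions shows that no method can improve the order $q$. We also prove that ambiguity sets built from the conditioning states, including χ² balls with any kernel, bandwidth and radius, lose a polynomial factor.

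**Keywords:** multistage stochastic programming; Markov dependence; variance regularization; distributionally robust optimization; minimax lower bounds

## 1 Introduction

Multistage stochastic linear programming (MSLP) models decisions that are revised as a random process unfolds. Its standard solution method, stochastic dual dynamic programming (SDDP) [14], takes a finite model of the process as input. When only historical trajectories are available, such a model can be built by placing nodes at the observations and estimating transitions by local averaging [3, 10].

Park, Jia and Hanasusanto [13] analyze this construction for $N$ trajectories of a $p$-dimensional Markov process over $T$ stages, with decisions of dimension $d$. Their bound on the suboptimality of the first-stage decision has order
$$\tilde O\Big(N^{-2/(p+4)}\sum_{t=2}^T\sigma_t\sqrt{td}\Big),\tag{1}$$
where $\sigma_t$ bounds the conditional standard deviation of the cost-to-go function over all decisions and states. Following the static analysis in [18], they use (1) to motivate a standard deviation penalty. They implement the penalty by distributionally robust optimization (DRO) over a χ² ball around the kernel weights.

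Without conditioning on a continuous state, this choice is well supported. Variance regularization gives bounds that involve only the variance of an optimal decision [7, 12], and an optimality property of it is proved in [2]. For finite Markov decision processes, pessimistic dynamic programming gives bounds in terms of the standard deviations along an optimal policy [19]. In the kernel setting, however, the variance comes from an upper bound for one particular estimator. This leads to our question:

> *When transitions must be learned on a continuous state space, is the variance the right quantity to penalize?*

The answer is no, and rare events suggest why. An event of probability $\kappa$ occurs in about $N\kappa$ trajectories. With a bandwidth suited to that sample size, its conditional probability can be learned with absolute error of order
$$\kappa\,(N\kappa)^{-2/(p+4)}=N^{-2/(p+4)}\kappa^{1/q},\qquad q=\frac{p+4}{p+2}.$$
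The factor $\kappa^{1/q}$ is the $L^q$ norm of the indicator of the event. It is polynomially smaller than the standard deviation, which is about $\kappa^{1/2}$. A cost-to-go function combines events of many probabilities, so it calls for many bandwidths at once.

Our contributions are as follows.

1. We give a scheme whose suboptimality is $\tilde O((d/N)^{2/(p+4)})$ times the accumulated $L^q$ deviation of an optimal policy, plus a remainder that decays like $1/N$ in every dimension (Theorem 1). Compared with (1), the moment is lower, it is evaluated along one policy only, and $\sqrt{td}$ becomes $d^{2/(p+4)}$. The bound is nonasymptotic. With sample splitting, it covers the entire policy.

2. For every bounded centered payoff whose $L^q$ norm is at least $N^{-1/q}$, we prove a lower bound proportional to that norm (Theorem 2). Hence no method admits a guarantee of this form with a lower moment.

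3. We prove that DRO over ambiguity sets determined by the conditioning states is polynomially worse (Theorem 3). If such a scheme retains the usual worst-case rate, then the standard deviation is unavoidable for it.

**Table 1.** Comparison of risk-dependent guarantees

| | [7] | [19] | [13] | This paper |
|---|---|---|---|---|
| Conditioning state | none | finite | continuous | continuous |
| Rate in $N$ | $N^{-1/2}$ | $N^{-1/2}$ | $N^{-2/(p+4)}$ | $N^{-2/(p+4)}$ |
| Order of the moment | 2 | 2 | 2 | $(p+4)/(p+2)$ |
| Evaluated at | optimal decision | optimal policy | worst decision and state | optimal policy |

Several of our tools have precedents. Bandwidths vary with the observation in [1] and with the quantile level in [20]. The duality between mean-deviation risk measures and $L^k$ balls is standard [17], and divergences of general order are used to model distribution shift in [8]. We compare our estimator with the likelihood-ratio weights of [4, 16], and we restore convexity with the inner approximation of [15]. Theorem 2 uses the moment-matching method of [5, 11]. Theorem 3 resembles the gap between linear and nonlinear estimators in [6], although here the smoothness is spatially homogeneous. Ambiguity sets defined through the losses are studied in [9], with one radius for all decisions. To our knowledge, the order $(p+4)/(p+2)$ has not previously been identified as the optimal order of regularization.

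**Notation.** We write $[N]=\{1,\dots,N\}$, $\mathbf e$ for the vector of ones, and $\Delta^N$ for the probability simplex. The history up to stage $t$ is $\xi_{[t]}$. The notation $\tilde O$ hides logarithms of the problem parameters, including Lipschitz constants. Throughout,
$$k=\frac{p+4}{2},\qquad q=\frac{p+4}{p+2},\qquad\text{so that}\qquad \frac1k+\frac1q=1 .$$
Constants $c,C>0$ depend only on $p$ and on the constant $M$ in (A4) below. Unnumbered constants may change from line to line.

## 2 Problem Statement

Let $T\ge3$, let $\xi_1$ be deterministic, and let $\xi_2,\dots,\xi_T$ be a possibly non-stationary Markov process on $\Xi=[0,1]^p$. Write $P_t(\xi)$ for the law of $\xi_{t+1}$ given $\xi_t=\xi$. The coefficients $c_t,b_t,A_t,B_t$ are known Borel functions of $\xi_t$, and
$$\mathcal X_t(x,\xi)=\{x'\in\mathbb R^d_+:A_t(\xi)x'+B_t(\xi)x=b_t(\xi)\}.$$
The cost-to-go functions are defined by $\mathcal Q_{T+1}=0$ and
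$$Q_t(x,\xi)=\min_{x'\in\mathcal X_t(x,\xi)}c_t(\xi)^\top x'+\mathcal Q_{t+1}(x',\xi),\qquad \mathcal Q_{t+1}(x,\xi)=\mathbb E_{P_t(\xi)}[Q_{t+1}(x,\cdot)].\tag{2}$$
The optimal value is $z^\star=Q_1(x_0,\xi_1)$. As in [13], a first-stage decision is judged by
$$\operatorname{Sub}(x_1)=c_1^\top x_1+\mathcal Q_2(x_1,\xi_1)-z^\star .$$

### 2.1 Assumptions

**(A1) Sample Trajectories.** The law of the process is unknown. We observe $N\ge2$ independent trajectories $\xi^j_{[T]}$, $j\in[N]$.

**(A2) Recourse.** There are compact convex sets $\mathcal K_t\subseteq[0,D]^d$, with $\mathcal K_0=\{x_0\}$, such that $\emptyset\ne\mathcal X_t(x,\xi)\subseteq\mathcal K_t$ for $x\in\mathcal K_{t-1}$. For some $H,\bar c\ge1$, the map $x\mapsto\mathcal X_t(x,\xi)$ is $H$-Lipschitz in the Hausdorff distance induced by $\|\cdot\|_\infty$, and $\|c_t(\xi)\|_1\le\bar c$.

**(A3) Bounded Cost-to-go.** We have $|Q_t|\le1$ on $\mathcal K_{t-1}\times\Xi$ for $t\ge2$.

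**(A4) Smoothness.** For $2\le t<T$, the law of $\xi_t$ given $\xi_{t+1}=\zeta$ has a twice continuously differentiable density $g_t(\cdot\,|\,\zeta)$ on $\Xi$. For a known $M\ge2$, this density lies in $[1/M,M]$, and its partial derivatives of orders one and two are bounded by $M$.

These are quantitative forms of the assumptions in [13], specialized to a cube. There, $H$ is obtained from Hoffman's lemma. If the transition densities and the density of $\xi_2$ lie in $[1/M_0,M_0]$ and have derivatives up to order two bounded by $M_0$, then Bayes' formula gives (A4) with $M=4M_0^3$.

Let $\mu_t$ be the law of $\xi_t$, and set $g_1\equiv1$. We use the version of the transition law given by
$$\frac{dP_t(\xi)}{d\mu_{t+1}}(\zeta)=\frac{g_t(\xi|\zeta)}{\int g_t(\xi|\zeta')\,\mu_{t+1}(d\zeta')}\in[M^{-2},M^2].\tag{3}$$

Set $L_{T+1}=0$, $L_t=H(\bar c+L_{t+1})$ and $L=L_2$. By (A2), the minimization in (2) turns any $L_{t+1}$-Lipschitz continuation function into an $L_t$-Lipschitz function of $x$. It also preserves convexity.

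### 2.2 The Risk of a Policy

For a probability measure $\nu$, define the *fractional deviation*
$$\mathbb D_\nu(Z)=\min_{m\in\mathbb R}\|Z-m\|_{L^q(\nu)} .$$
It is at most the standard deviation, since $q<2$. For $v\in\mathbb R^N$, we write $\mathbb D_N(v)$ when $\nu$ is uniform on $[N]$.

Let $\pi=\{x_t(\xi_{[t]})\}_{t\in[T]}$ be a feasible policy with total cost $Y=\sum_tc_t^\top x_t$. Put $J(\pi)=\mathbb E[Y]$ and $Y_t=\mathbb E[Y\,|\,\xi_{[t]}]$. The *risk* of $\pi$ is the random variable
$$S(\pi)=\sum_{t=1}^{T-1}\mathbb D_{P_t(\xi_t)}\big(Y_{t+1}(\xi_{[t]},\cdot)\big).$$
For an optimal policy $\pi^\star$ generated by (2), the $t$-th term is the conditional deviation of $Q_{t+1}(x_t,\cdot)$. Thus $S(\pi^\star)\le\sum_t\sigma_t$, with $\sigma_t$ as in (1).

## 3 Fractional-Moment Regularization

### 3.1 Distributionally Robust Formulation

Consider the worst-case expectation over a divergence ball of order $k$:
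$$\rho^\theta_\nu(Z)=\sup\big\{\mathbb E_\nu[(1+a)Z]\ :\ a\ge-1,\ \mathbb E_\nu[a]=0,\ \|a\|_{L^k(\nu)}\le\theta\big\}.$$
This functional is monotone and subadditive, and it commutes with adding constants. Formally setting $p=0$ recovers the χ² ball. The following statement extends the relation between χ² balls and variance used in [7, 13].

**Proposition 1.** *If $|Z|\le B$ and $\theta\ge0$, then*
$$\mathbb E_\nu[Z]+\theta\,\mathbb D_\nu(Z)-2B\theta^k\ \le\ \rho_\nu^\theta(Z)\ \le\ \mathbb E_\nu[Z]+\theta\,\mathbb D_\nu(Z).$$

Appendix A contains the proof. It follows that the regularized expectation is nearly monotone: if $-B\le Z\le Z'\le B$, then
$$\mathbb E_\nu[Z]+\theta\,\mathbb D_\nu(Z)\le\mathbb E_\nu[Z']+\theta\,\mathbb D_\nu(Z')+2B\theta^k.\tag{4}$$

### 3.2 Approximate MSLP Problem

Fix $\delta\in(0,1)$ and define
$$\Lambda=\log\frac{12\,T(N+1)^p(1+DLN)^d}{\delta},\qquad\varepsilon=\frac\Lambda N,\qquad\lambda=\varepsilon^{1/k}=\Big(\frac\Lambda N\Big)^{2/(p+4)} .$$
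In this section we assume $\varepsilon\le1$, so that $1/N\le\varepsilon\le\lambda\le1$.

For $0<h\le1$, we use the boundary-corrected kernel
$$K_h(\xi,\xi')=h^{-p}\Big(1+12\big(\xi-\tfrac{\mathbf e}2\big)^\top\big(\omega-\tfrac{\mathbf e}2\big)\Big)\mathbf 1\{\omega\in\Xi\},\qquad\omega=\xi+\frac{\xi'-\xi}{h}.$$
Let $\xi^\circ$ be a point of the grid $\{0,1/N,\dots,1\}^p$ nearest to $\xi$.

Suppose $v_j$ is a cost attached to the node $\xi^j_{t+1}$. Let $s=\mathbb D_N(v)$, let $m$ attain the minimum defining it, and put $u_j=v_j-m$. Sample $j$ receives the bandwidth
$$h_j=\sqrt\lambda\,\big(|u_j|/s\big)^{1/(p+2)}.\tag{5}$$
Typical costs get the classical bandwidth $\sqrt\lambda$, and unusual costs are shared over larger neighborhoods. Our estimate of the conditional expectation is
$$\widehat{\mathbb E}_t[v\,|\,\xi]=m+\frac{\frac1N\sum_{j:\,0<h_j\le1}u_jK_{h_j}(\xi^\circ,\xi^j_t)}{\max\big\{\frac1M,\ \frac1N\sum_{j}K_{\sqrt\lambda}(\xi^\circ,\xi^j_t)\big\}} .\tag{6}$$
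If $s=0$ or $t=1$, we use the sample mean of $v$ instead. The regularized estimate is
$$U_t(v,\xi)=\widehat{\mathbb E}_t[v\,|\,\xi]+C_0\lambda\,\mathbb D_N(v),\tag{7}$$
where $C_0$ is the constant specified in Proposition 2.

The function $U_t$ need not be convex in $v$, so we pass to a convex envelope. Choose a $1/(LN)$-net $\mathcal N_t\subseteq\mathcal K_t$ for $\|\cdot\|_\infty$ with at most $(1+DLN)^d$ points. Starting from $\mathcal V_{T+1}=0$, define
$$V_t(x,\xi)=\min_{x'\in\mathcal X_t(x,\xi)}c_t(\xi)^\top x'+\mathcal V_{t+1}(x',\xi),\tag{8}$$
where, for $t<T$ and $v^y=(V_{t+1}(y,\xi_{t+1}^j))_{j\in[N]}$,
$$\mathcal V_{t+1}(x,\xi)=\min_{\alpha\in\Delta^{|\mathcal N_t|}}\ \sum_{y\in\mathcal N_t}\alpha_yU_t(v^y,\xi)+L_{t+1}\Big\|x-\sum_{y\in\mathcal N_t}\alpha_yy\Big\|_\infty.\tag{9}$$
The function (9) is convex and $L_{t+1}$-Lipschitz in $x$. Let $\widehat z=V_1(x_0,\xi_1)$. The minimizers in (8) define a policy $\widehat\pi$ with first-stage decision $\widehat x_1$.

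**Remark 1.** Each evaluation of (8) is a linear program, and at most $TN(1+DLN)^d$ evaluations are needed to obtain $\widehat x_1$. The number and size of these programs are polynomial in $T$, $N$, $D$ and $L$ for fixed $d$. The constant $L$ can grow exponentially in $T$ when $H>1$. The scheme does not use the risk of the optimal policy as an input.

### 3.3 Out-of-sample Performance

The vectors $v^y$ depend on the same trajectories that appear in (6). We handle this by conditioning on the future. Let $\mathcal G_{t+1}$ be the σ-field generated by all observations at stages $t+1,\dots,T$. Given $\mathcal G_{t+1}$, the costs and bandwidths are fixed, while the points $\xi^j_t$ remain independent. The estimator then concentrates around the average formed with the unobserved weights
$$w_{t,j}(\xi)=\frac{g_t(\xi|\xi^j_{t+1})}{\sum_{i}g_t(\xi|\xi^i_{t+1})}\in\Big[\frac1{M^2N},\frac{M^2}N\Big].\tag{10}$$
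The next two lemmas hold with a common constant $C_1$.

**Lemma 1 (Cost-dependent Bandwidths).** *Let $t\in[T-1]$ and let $v\in\mathbb R^N$ be $\mathcal G_{t+1}$-measurable. With probability at least $1-4(N+1)^pe^{-\Lambda}$, for all $\xi$,*
$$\big|\widehat{\mathbb E}_t[v\,|\,\xi]-w_t(\xi)^\top v\big|\le C_1\lambda\,\mathbb D_N(v).$$

**Lemma 2 (Likelihood-ratio Weights).** *Let $t\in[T-1]$, let $\phi:\Xi\to[-B,B]$ be a fixed Borel function, and put $v_j=\phi(\xi^j_{t+1})$. With probability at least $1-4(N+1)^pe^{-\Lambda}$, for all $\xi$,*
$$\big|w_t(\xi)^\top v-\mathbb E_{P_t(\xi)}[\phi]\big|\le C_1\big(\lambda\,\mathbb D_N(v)+B\varepsilon\big),\qquad\lambda\,\mathbb D_N(v)\le C_1\big(\lambda\,\mathbb D_{P_t(\xi)}(\phi)+B\varepsilon\big).$$

The lemmas are proved in Appendices B and C. Together with (4), they allow a data-dependent cost vector to be compared with deterministic functions.

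**Proposition 2.** *Set $C_0=(1+M^4)C_1$. There is a constant $C_2$ with the following property. Let $v$ be $\mathcal G_{t+1}$-measurable, and let $\underline\phi,\overline\phi:\Xi\to[-B,B]$ be fixed Borel functions. Outside an event of probability at most $12(N+1)^pe^{-\Lambda}$, the inequalities $\underline\phi(\xi^j_{t+1})\le v_j\le\overline\phi(\xi^j_{t+1})$, $j\in[N]$, imply*
$$\mathbb E_{P_t(\xi)}[\underline\phi]-C_2B\varepsilon\ \le\ U_t(v,\xi)\ \le\ \rho^{C_2\lambda}_{P_t(\xi)}(\overline\phi)+C_2B\varepsilon\qquad\text{for all }\xi .$$

Appendix D gives the proof. We can now state the main guarantee.

**Theorem 1 (Suboptimality Bound).** *Under (A1)–(A4), there is a constant $C$ such that the following holds whenever $r:=CT(1+T\lambda)\varepsilon\le1$. Write*
$$\mathcal S(\pi)=\min\big\{\|S(\pi)\|_{L^\infty},\ e^{CT\lambda^2}\|S(\pi)\|_{L^q}\big\}.$$

*(i) With probability at least $1-\delta$,*
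$$c_1^\top\widehat x_1+\mathcal Q_2(\widehat x_1,\xi_1)\ \le\ \widehat z+r\ \le\ \inf_\pi\big\{J(\pi)+C\lambda\,\mathcal S(\pi)\big\}+2r.\tag{11}$$
*In particular, $\operatorname{Sub}(\widehat x_1)\le C\lambda\,\mathcal S(\pi^\star)+2r$.*

*(ii) Suppose that $U_1,\dots,U_{T-1}$ and their input vectors are computed from disjoint groups of $\lfloor N/(T-1)\rfloor$ trajectories, and that this number replaces $N$ throughout. Then, with probability at least $1-\delta$, (11) holds with $J(\widehat\pi)$ as its leftmost term.*

The theorem is proved in Appendix E. For $T\lambda\le1$, part (i) reads
$$\operatorname{Sub}(\widehat x_1)=\tilde O\Big(\big(d/N\big)^{2/(p+4)}\,\|S(\pi^\star)\|_{L^q}+Td/N\Big).\tag{12}$$
The nonparametric rate multiplies only the risk that an optimal policy leaves unhedged. If that risk is zero, the same scheme has suboptimality $\tilde O(Td/N)$ for every $p$, however risky the other decisions are.

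## 4 Lower Bounds

Both lower bounds use one family of problems. Given a payoff $\psi:\Xi\to[-\frac12,\frac12]$ and a fee $\tau\in[-1,1]$, the *betting problem* is as follows. At stage 1, the decision maker buys a capacity $y\in[0,1]$ at cost $\tau y$. At each stage $t=2,\dots,T-1$, she chooses a stake $u_t\in[0,y]$ and subsequently pays $u_t\psi(\xi_{t+1})$.

In standard form, $x_t=(y_t,u_t,\bar u_t,o_t)\ge0$. The first-stage constraints are $y_1+\bar u_1=1$ and $u_1=o_1=0$. For $t\ge2$, the cost is $\psi(\xi_t)o_t$ and the constraints are
$$y_t=y_{t-1},\qquad u_t+\bar u_t=y_t,\qquad o_t=u_{t-1}.$$
Assumption (A2) holds with $d=4$ and $D=H=\bar c=1$. In this section, integrals and norms on $\Xi$ refer to Lebesgue measure.

### 4.1 Optimality of the Order $q$

**Theorem 2 (Lower Bound for Every Payoff).** *Let $\psi$ be any Borel payoff with $\int\psi=0$ and $\|\psi\|_q\ge N^{-1/q}$. There are a fee $\tau$ and a family of processes satisfying (A3) and (A4), with $M=2$, such that:*

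*(i) For every process in the family, $S(\pi^\star)\le3T\|\psi\|_q$. This remains true if $q$ is replaced on both sides by any $q'\ge1$.*

*(ii) For every rule that maps $N$ trajectories to a feasible decision $\widehat x_1$, some process in the family satisfies*
$$\operatorname{Prob}\left(\operatorname{Sub}(\widehat x_1)\ge\frac{c\,\min\{1,\ TN^{-2/(p+4)}\|\psi\|_q\}}{\log^6(NT)}\right)\ge\frac14 .$$

Appendix F contains the proof. Since $1/N\le N^{-2/(p+4)}\|\psi\|_q$, this matches (12) up to logarithms for each such payoff.

To see that $q$ cannot be lowered, take $T=3$. Let $\psi$ equal $\pm\frac12$ on two sets of measure $N^{-1/2}/2$ each, and zero elsewhere. Up to logarithms, the lower bound is $N^{-1/k-1/(2q)}$. A guarantee of the form (12) with order $q'<q$ would give $N^{-1/k-1/(2q')}+N^{-1}$, which is polynomially smaller. Remark 2 in Appendix F shows that this conclusion persists when the transition densities must be smooth in both arguments.

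### 4.2 Limits of State-based Ambiguity Sets

Let $T=3$. A *state-based DRO scheme* specifies:

- a fixed nonempty, compact, convex and permutation-invariant set $\mathcal W_0\subseteq\Delta^N$ for the root;
- nonempty compact sets $\mathcal W_i\subseteq\Delta^N$, $i\in[N]$, that depend measurably on $\xi_2^1,\dots,\xi^N_2$ only.

It returns a solution of
$$\min_{x_1\in\mathcal X_1(x_0,\xi_1)}c_1^\top x_1+\max_{w\in\mathcal W_0}\sum_iw_i\min_{x_2\in\mathcal X_2(x_1,\xi_2^i)}\Big\{c_2(\xi_2^i)^\top x_2+\max_{w'\in\mathcal W_i}\sum_jw'_j\,Q_3(x_2,\xi_3^j)\Big\}.$$
This class contains the nominal, χ² and polyhedral formulations of [13], for any kernel, bandwidth and radius. It also contains every other φ-divergence ball around kernel or nearest-neighbor weights. It does not contain Wasserstein balls, or parameters tuned on realized costs.

Let $\mathcal I(s)$ be the set of three-stage instances satisfying (A1)–(A4), with $d=4$, $D=H=\bar c=1$ and $M=2$, in which some optimal policy has $S(\pi^\star)\le s$ almost surely. For a given scheme, let $\operatorname{Reg}(s)$ be the supremum of $\mathbb E[\operatorname{Sub}(\widehat x_1)]$ over $\mathcal I(s)$.

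On these instances $\operatorname{Sub}\le4$. Hence Theorem 1 with $\delta=1/N$ shows that our scheme has $\operatorname{Reg}(s)=\tilde O(N^{-2/(p+4)}s)$, simultaneously for all $s\in[N^{-1/q},1]$.

**Theorem 3 (Separation).** *Consider any state-based DRO scheme and any $s\in[N^{-1/q},1]$.*

*(i) Even if the scheme is designed with knowledge of $s$,*
$$\operatorname{Reg}(s)\ge\frac c{\log N}\min\Big\{s^q,\ N^{-2/(p+4)}\,s^{\,1-\frac{2p}{(p+2)(p+4)}}\Big\}.$$

*(ii) If $\operatorname{Reg}(1)\le KN^{-2/(p+4)}$ for some $K\ge1$, then*
$$\operatorname{Reg}(s)\ge\frac c{(K\log N)^{1+p/4}}\min\big\{s^q,\ N^{-2/(p+4)}\,s^{q/2}\big\}.$$

The proof is in Appendix G. For $s=N^{-\alpha}$ with any $\alpha\in(0,1/q)$, both minima exceed $N^{-2/(p+4)}s$ by a power of $N$. In part (ii), $s^{q/2}$ is the order of the standard deviation of the payoff in the hard instance. Thus changing the divergence around fixed kernel weights cannot achieve (12).

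As an illustration, take $p=6$, the reduced dimension in the wind energy study of [13], and $s=N^{-0.32}$. Table 2 lists the resulting rates.

**Table 2.** Rates on $\mathcal I(N^{-0.32})$ for $p=6$, up to logarithms

| Scheme | Type of bound | Rate |
|---|---|---|
| Nominal kernel scheme, by (1) | upper | $N^{-0.2}$ |
| State-based DRO with the usual worst-case rate | lower | $N^{-0.4}$ |
| Any state-based DRO scheme | lower | $N^{-0.472}$ |
| Scheme (8) | upper, and optimal | $N^{-0.52}$ |

## 5 Conclusion

For smooth Markov data of dimension $p$, the optimal order of regularization is $(p+4)/(p+2)$. This order equals two when there is no continuous conditioning state, and it tends to one as the dimension grows. Cost-dependent bandwidths attain the corresponding guarantee, and state-based ambiguity sets cannot.

Our results are statistical, and we have not tested the scheme numerically. It evaluates a fixed net of decisions, whereas SDDP selects trial points in forward passes. Such points depend on the earlier stages of the sample, so the conditioning argument in Lemma 1 does not cover them. Obtaining (12) with adaptively generated cuts remains open.

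# Appendices

We use Bernstein's inequality in the following form. A sum of independent variables, each bounded by $b$ in absolute value and with total variance at most $V$, differs from its mean by at most $\sqrt{2V\Lambda}+2b\Lambda$ with probability at least $1-2e^{-\Lambda}$. Each one-sided bound fails with probability at most $e^{-\Lambda}$.

## A Proof of Proposition 1

Let $m$ attain $s=\mathbb D_\nu(Z)$ and put $u=Z-m$, so that $|u|\le2B$. For feasible $a$, Hölder's inequality gives $\mathbb E[aZ]=\mathbb E[au]\le\theta s$. This is the upper bound.

If $s\le2B\theta^{k-1}$, then $\theta s\le2B\theta^k$, and $a=0$ proves the lower bound. Otherwise, take
$$a=\theta\operatorname{sign}(u)(|u|/s)^{q-1}.$$
The optimality condition for $m$ gives $\mathbb E[a]=0$. Since $(q-1)k=q$, we have $\|a\|_k=\theta$. Since $(q-1)(k-1)=1$, we have $|a|\le\theta(2B/s)^{q-1}\le1$. Hence $a$ is feasible, and $\mathbb E[aZ]=\theta s$. □

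## B Proof of Lemma 1

The error is zero if $t=1$ or $s=0$, so we exclude these cases. Condition on $\mathcal G_{t+1}$. By the Markov property and (A1), the points $\xi^j_t$ are independent with densities $g^j:=g_t(\cdot\,|\,\xi^j_{t+1})$. The numbers $m,s,u_j,h_j$ are fixed.

*Kernel estimates.* For every affine function $f$, direct integration gives
$$\int_\Xi\Big(1+12\big(\xi-\tfrac{\mathbf e}2\big)^\top\big(\omega-\tfrac{\mathbf e}2\big)\Big)f(\omega)\,d\omega=f(\xi).$$
Moreover, $\xi+h(\omega-\xi)\in\Xi$ for $\xi,\omega\in\Xi$ and $0<h\le1$. A change of variables and Taylor's formula therefore yield
$$|K_h|\le Ch^{-p},\qquad\mathbb E[K_h(\xi,\xi^j_t)^2]\le Ch^{-p},\qquad\big|\mathbb E[K_h(\xi,\xi^j_t)]-g^j(\xi)\big|\le Ch^2.\tag{B.1}$$

*Bandwidth identities.* From (5), $q=1+2/(p+2)$ and $\lambda^{(p+2)/2}=\varepsilon/\lambda$, we obtain
$$\frac1N\sum_j|u_j|h_j^2=\lambda s,\qquad|u_j|h_j^{-p}=\frac{\lambda s}\varepsilon\,h_j^2\quad\text{if }u_j\ne0.\tag{B.2}$$

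*Numerator.* Fix a grid point $\xi$. We compare the numerator in (6) with $F(\xi)=\frac1N\sum_ju_jg^j(\xi)$.

An included index contributes a bias of at most $C|u_j|h_j^2/N$, by (B.1). An index with $h_j>1$ contributes at most $M|u_j|/N\le M|u_j|h_j^2/N$. By (B.2), the total bias is at most $C\lambda s$.

By (B.1) and (B.2), each included summand $u_jK_{h_j}/N$ is bounded by $C\lambda s/\Lambda$. The total variance is at most
$$\frac C{N^2}\sum_{j:\,u_j\neq0}u_j^2h_j^{-p}=\frac{C\lambda s}{N\varepsilon}\cdot\frac1N\sum_j|u_j|h_j^2=\frac{C\lambda^2s^2}\Lambda .$$
Thus the numerator is within $C\lambda s$ of $F(\xi)$ with probability at least $1-2e^{-\Lambda}$.

*Denominator.* Let $G(\xi)=\frac1N\sum_jg^j(\xi)\ge1/M$. The kernel average in the denominator estimates $G(\xi)$ with bias at most $C\lambda$. Its summands and its variance are bounded by $C\lambda^{-p/2}/N=C\lambda^2/\Lambda$. It is therefore within $C\lambda$ of $G(\xi)$ with probability at least $1-2e^{-\Lambda}$. Taking the maximum with $1/M$ cannot increase this error.

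*Conclusion.* Take a union bound over the grid. Since $\frac1N\sum_j|u_j|\le s$, replacing an arbitrary $\xi$ by $\xi^\circ$ changes $F$ by at most $Cs/N\le C\lambda s$ and changes $G$ by at most $C\lambda$. Finally, $w_t(\xi)^\top v=m+F(\xi)/G(\xi)$, we have $|F|\le Ms$, and both denominators are at least $1/M$. The two ratios therefore differ by at most $C\lambda s$. □

## C Proof of Lemma 2

Let $\sigma=\mathbb D_{\mu_{t+1}}(\phi)$, attained at $m$. For $n$ i.i.d. variables in $[0,b]$, Bernstein's inequality shows that the sample mean is at most twice the true mean plus $Cb\Lambda/n$. The same holds with the two means exchanged. Each statement fails with probability at most $e^{-\Lambda}$.

Apply the first statement to $|v_j-m|^q$. Apply the second to $|v_{2j}-v_{2j-1}|^q$, $j\le N/2$. The latter variables have mean at least $\sigma^q$ and sample mean at most $6\,\mathbb D_N(v)^q$. Taking $q$-th roots and using $\lambda\varepsilon^{1/q}=\varepsilon$, we obtain
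$$\lambda\,\mathbb D_N(v)\le C(\lambda\sigma+B\varepsilon),\qquad\lambda\sigma\le C(\lambda\,\mathbb D_N(v)+B\varepsilon).\tag{C.1}$$
By (3), $\sigma\le M^2\,\mathbb D_{P_t(\xi)}(\phi)$ for all $\xi$. This proves the second assertion.

Now fix a grid point $\xi$, or $\xi=\xi_1$ if $t=1$, and let $\bar m=\mathbb E_{P_t(\xi)}[\phi]$. Then
$$|w_t(\xi)^\top v-\bar m|\le M\,\Big|\frac1N\sum_jg_t(\xi|\xi^j_{t+1})(v_j-\bar m)\Big| .$$
By (3), the summands are i.i.d. with mean zero, and $|\bar m-m|\le M^2\sigma$. They are bounded by $2MB$, and their second moment is at most
$$M^2(2B)^{2-q}\,\mathbb E|v_j-\bar m|^q\le CB^{2-q}\sigma^q.$$
With probability at least $1-2e^{-\Lambda}$, the error is thus at most $C(\sqrt{\varepsilon B^{2-q}\sigma^q}+B\varepsilon)$. Moreover,
$$\sqrt{\varepsilon B^{2-q}\sigma^q}=(\lambda\sigma)^{q/2}(B\varepsilon)^{1-q/2}\le\lambda\sigma+B\varepsilon .$$
Combine this with (C.1) and take a union bound over the grid. Rounding $\xi$ changes each $Nw_{t,j}$ and the density (3) by at most $C/N$, which adds an error of at most $CB\varepsilon$. The total failure probability is at most $(2+2(N+1)^p)e^{-\Lambda}$. □

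## D Proof of Proposition 2

Work on the events of Lemma 1 for $v$ and of Lemma 2 for $\underline\phi$ and $\overline\phi$. Let $\underline v$ and $\overline v$ be the vectors of values of these functions at the nodes $\xi^j_{t+1}$. Fix $\xi$, and write $w=w_t(\xi)$, $P=P_t(\xi)$ and $F_\theta(v)=w^\top v+\theta\,\mathbb D_w(v)$.

By (10), $M^{-2}\mathbb D_N\le\mathbb D_w\le M^2\mathbb D_N$. Lemma 1 and the choice of $C_0$ give
$$F_{\theta_1}(v)\le U_t(v,\xi)\le F_{\theta_2}(v),\qquad\theta_1=M^2C_1\lambda,\quad\theta_2=2M^2C_0\lambda .$$
Both $\theta_1^k$ and $\theta_2^k$ are at most $C\varepsilon$. Applying (4) and then Lemma 2, we find
$$U_t(v,\xi)\ge F_{\theta_1}(\underline v)-CB\varepsilon\ge w^\top\underline v+C_1\lambda\,\mathbb D_N(\underline v)-CB\varepsilon\ge\mathbb E_P[\underline\phi]-CB\varepsilon .$$
In the same way,
$$U_t(v,\xi)\le F_{\theta_2}(\overline v)+CB\varepsilon\le\mathbb E_P[\overline\phi]+C\lambda\,\mathbb D_N(\overline v)+CB\varepsilon\le\mathbb E_P[\overline\phi]+C\lambda\,\mathbb D_P(\overline\phi)+CB\varepsilon .$$
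By Proposition 1, the last expression is at most $\rho_P^{C\lambda}(\overline\phi)+C'B\varepsilon$. Since $\rho^\theta_P$ increases with $\theta$, one sufficiently large constant $C_2$ serves in all places. □

## E Proof of Theorem 1

*Step 1: A deterministic comparison problem.* Put $\theta=C_2\lambda$. Define $R_t$ by the recursion (2), with $\mathcal Q_{t+1}$ replaced for $t<T$ by
$$\mathcal R_{t+1}(x,\xi)=\rho^\theta_{P_t(\xi)}(R_{t+1}(x,\cdot)).$$
By (3), the supremum can be taken over normalizations of a countable dense set of nonnegative functions in $L^k(\mu_{t+1})$, so these functions are measurable. The functional $\rho^\theta$ is nonexpansive in the supremum norm, so $\mathcal R_{t+1}$ is $L_{t+1}$-Lipschitz in $x$. Proposition 1, (A3) and induction give $Q_t\le R_t\le Q_t+(T-t)\theta$.

Let $B=2+T\theta$ and $\eta=(C_2B+2)\varepsilon$. Choose the constant in the theorem so that $T\eta\le r\le1$.

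*Step 2: Backward induction.* For each $t\in[T-1]$ and $y\in\mathcal N_t$, apply Proposition 2 to the $\mathcal G_{t+1}$-measurable vector $v^y$ and the functions
$$\underline\phi=Q_{t+1}(y,\cdot)-(T-t-1)\eta,\qquad\overline\phi=R_{t+1}(y,\cdot)+(T-t-1)\eta .$$
Both functions are deterministic and bounded by $B$. By the definition of $\Lambda$, the union of the exceptional events has probability at most $\delta$. Outside this union, we claim that
$$Q_t-(T-t)\eta\le V_t\le R_t+(T-t)\eta\qquad\text{for all }t.\tag{E.1}$$
The three functions coincide at $t=T$. If (E.1) holds at $t+1$, then Proposition 2 gives, for all $y\in\mathcal N_t$ and all $\xi$,
$$\mathcal Q_{t+1}(y,\xi)-(T-t)\eta\le U_t(v^y,\xi)\le\mathcal R_{t+1}(y,\xi)+(T-t)\eta-2\varepsilon .$$
Since $\mathcal Q_{t+1}(\cdot,\xi)$ is convex and $L_{t+1}$-Lipschitz, the lower bound passes to the envelope (9). For the upper bound, let $\alpha$ put all its mass on a net point nearest to $x$. This loses at most $2/N\le2\varepsilon$. Hence
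$$\mathcal Q_{t+1}-(T-t)\eta\le\mathcal V_{t+1}\le\mathcal R_{t+1}+(T-t)\eta ,$$
and minimization gives (E.1) at $t$. At $t=1$, we conclude that
$$c_1^\top\widehat x_1+\mathcal Q_2(\widehat x_1,\xi_1)\le\widehat z+r,\qquad\widehat z\le R_1(x_0,\xi_1)+r.\tag{E.2}$$

*Step 3: Comparison with a policy.* Fix a feasible policy $\pi$ and let $s_t$ be the $t$-th term of $S(\pi)$. Write $\rho_t$ for $\rho^\theta_{P_t(\xi_t)}$ applied with $\xi_{[t]}$ fixed. Define
$$G_t=\sum_{i<t}\big(c_i^\top x_i+\theta s_i\big)+R_t(x_{t-1},\xi_t)-Y_t .$$
Then $G_1=R_1(x_0,\xi_1)-J(\pi)$ and $G_T\le\theta S(\pi)$. Feasibility of $x_t$, subadditivity and Proposition 1 give
$$G_t+Y_t+\theta s_t\le\rho_t(G_{t+1}+Y_{t+1})\le\rho_t(G_{t+1})+Y_t+\theta s_t .$$
Thus $G_t\le\rho_t(G_{t+1})$, which implies $G_1\le\theta\|S(\pi)\|_{L^\infty}$.

For the other bound, note that $|1+a|^k\le1+ka+C(a^2+|a|^k)$ for real $a$, because $k>2$. Every density $1+a$ admissible in $\rho_t$ therefore has conditional $L^k$ norm at most $e^{C\lambda^2}$. Conditional Hölder's inequality gives $\|G_t^+\|_{L^q}\le e^{C\lambda^2}\|G_{t+1}^+\|_{L^q}$. Iterating, we get $G_1\le\theta e^{CT\lambda^2}\|S(\pi)\|_{L^q}$. Together with (E.2), this proves (i).

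*Step 4: Sample splitting.* In the induction step at stage $t$, condition on the groups used at later stages. Then $V_{t+1}$ is a fixed function, independent of group $t$. It is bounded by $B$ whenever (E.1) holds at $t+1$. We may therefore apply Proposition 2 with $\underline\phi=V_{t+1}(y,\cdot)$ and the same $\overline\phi$.

Since $V_{t+1}$ is convex and $L_{t+1}$-Lipschitz in its first argument, the argument of Step 2 gives
$$\mathbb E_{P_t(\xi)}[V_{t+1}(x,\cdot)]-\eta\le\mathcal V_{t+1}(x,\xi)\le\mathcal R_{t+1}(x,\xi)+(T-t)\eta .$$
This implies (E.1) at $t$, and the total failure probability is again at most $\delta$. Along a new trajectory controlled by $\widehat\pi$, with the sample held fixed,
$$V_t(x_{t-1},\xi_t)\ge c_t^\top x_t+\mathbb E[V_{t+1}(x_t,\xi_{t+1})\,|\,\xi_{[t]}]-\eta\qquad(t<T),$$
and $V_T(x_{T-1},\xi_T)=c_T^\top x_T$. Taking expectations and summing gives $J(\widehat\pi)\le\widehat z+r$. Step 3 is unchanged. □

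## F Proof of Theorem 2

Write $s=\|\psi\|_q$ and $\ell=\log(NT)$. We use the following known fact ([11]; see also [5, Lemma 1]). There is an absolute constant $c_0\in(0,1]$ such that, for every $n\ge1$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $n$ and
$$\Delta:=\int|\omega|\,d\nu_1-\int|\omega|\,d\nu_0\ge c_0/n .$$

*Step 1: A dominant level of the payoff.* The set $\{|\psi|\le s/2\}$ contributes at most $s^q/2$ to $\int|\psi|^q$. Its complement is covered by at most $C\ell$ sets of the form $\{2^{-j-1}<\pm\psi\le2^{-j}\}$ with $j\ge1$. One of these sets, say $E$, has measure $\kappa$ with $\kappa2^{-jq}\ge cs^q/\ell$.

Let $a=\pm(\mathbf 1_E-\kappa)$, with the sign of $\psi$ on $E$, and let $\beta=\int a\psi$. Then $\beta\ge\kappa2^{-j-1}$, so
$$|a|\le1,\qquad\int a=0,\qquad\int a^2\le\kappa,\qquad\beta\ge c\,s\,\kappa^{1/k}\ell^{-1/q},\qquad N\kappa\ge c/\ell .\tag{F.1}$$

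*Step 2: The processes.* Fix a smooth nonzero function $\varphi$ with compact support in $(0,1)^p$ and $\int\varphi=0$. Scale it so that $\varphi$ and its partial derivatives up to order two are bounded by one. With $C_3$ to be chosen below, set
$$n=\lceil C_3\ell\rceil,\qquad\frac1h=\big\lceil128\,c_0^{-2}n^2(1+N\kappa)^{1/(p+4)}\big\rceil,\qquad\gamma=\min\Big\{\frac{h^2}2,\frac1{2T\beta}\Big\}.$$
Partition $\Xi$ into cubes of side $h$, and let $\varphi_i$ be $\varphi$ translated and dilated to cube $i$. Let $I=(T-2)h^{-p}$. For $\omega\in[-1,1]^I$, let $\xi_2$ be uniform and use the transition densities
$$f_t(\zeta\,|\,\xi)=1+\gamma\,a(\zeta)\sum_i\omega_{t,i}\,\varphi_i(\xi),\qquad2\le t<T .$$
These functions lie in $[\frac12,\frac32]$ and integrate to one in each argument. All marginals are therefore uniform, and $g_t(\xi|\zeta)=f_t(\zeta|\xi)$. Since $\gamma\le h^2/2$, (A4) holds with $M=2$.

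*Step 3: Their values and risks.* The conditional mean of the payoff is $m_t(\xi)=\gamma\beta\sum_i\omega_{t,i}\varphi_i(\xi)$. Write $m_t^-=\max\{-m_t,0\}$. For $t\ge2$,
$$Q_t(x_{t-1},\xi)=u_{t-1}\psi(\xi)-y_{t-1}\Gamma_t(\xi),$$
where $\Gamma_T=0$ and $\Gamma_t(\xi)=m_t^-(\xi)+\mathbb E_{P_t(\xi)}[\Gamma_{t+1}]$. We have $0\le\Gamma_t\le T\gamma\beta\le\frac12$, so (A3) holds.

Since $f_t\ge\frac12$, the oscillations satisfy $\operatorname{osc}\Gamma_t\le\gamma\beta+\frac12\operatorname{osc}\Gamma_{t+1}$. Hence $\operatorname{osc}\Gamma_t\le2\gamma\beta\le\|\psi\|_1$. For any order $q'\ge1$, each term of the risk is at most $\frac32\|\psi\|_{q'}+\|\psi\|_1\le3\|\psi\|_{q'}$. This proves (i).

Because $\int\varphi=0$, the first-stage objective is $y(\tau-G(\omega))$, where
$$G(\omega)=\sum_{t=2}^{T-1}\int m_t^-=\frac{G_0}I\sum_{t,i}|\omega_{t,i}|,\qquad G_0=\tfrac12(T-2)\gamma\beta\|\varphi\|_1 .$$

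*Step 4: Two indistinguishable priors.* Under prior $b\in\{0,1\}$, the coordinates of $\omega$ are i.i.d. with law $\nu_b$. We pass from one prior to the other by changing one coordinate at a time.

Fix all coordinates except $\omega_{t,i}$. Relative to the process with $\omega_{t,i}=0$, one trajectory has likelihood ratio $1+\omega_{t,i}W$, where $W=\gamma\varphi_i(\xi_t)a(\xi_{t+1})$. Under that reference process, $\mathbb E[W]=0$ and $V:=\mathbb E[W^2]\le h^{p+4}\kappa\le1/N$. The squared $L^2$ distance between the two mixed likelihood ratios for $N$ trajectories is
$$\iint(1+\omega\omega'V)^N\,d(\nu_1-\nu_0)^{\otimes2}=\sum_{j>n}\binom NjV^j\Big(\int\omega^j\,d(\nu_1-\nu_0)\Big)^2\le\frac8{(n+1)!}.$$
By convexity and the triangle inequality, the total variation distance between the laws of the sample under the two priors is at most $I\sqrt{2/(n+1)!}$. Since $I\le CTNn^{2p}$, this is at most $1/4$ for large enough $C_3$.

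*Step 5: Reduction to testing.* Let $\tau$ be the midpoint of the two prior means of $G$. Since $I\ge128/\Delta^2$, Chebyshev's inequality shows that $G$ is within $G_0\Delta/4$ of its prior mean with probability at least $7/8$.

On that event, a decision with $y\ge\frac12$ under prior 0, or with $y<\frac12$ under prior 1, has suboptimality at least $G_0\Delta/8$. By Step 4, the probabilities of these two errors sum to at least $1-\frac14-\frac28=\frac12$. Hence, for some $\omega$, the suboptimality is at least $G_0\Delta/8$ with probability at least $\frac14$.

Finally, (F.1) gives $h^2\ge c\,\ell^{-4}(\ell N\kappa)^{-1/k}$, and therefore $h^2\beta\ge c\,\ell^{-5}N^{-1/k}s$. It follows that
$$G_0\Delta\ge\frac c\ell\min\{Th^2\beta,1\}\ge\frac c{\ell^6}\min\{TN^{-1/k}s,1\}.\qquad\square$$

**Remark 2.** Steps 2–5 use $a$ only through (F.1). For $\psi=\frac12\varphi(\cdot/b)$ with $b=N^{-1/(2p+4)}$, we may take $a=2\psi$ and $\kappa=b^p$. Then $h\le b$, so all partial derivatives of $f_t$ of orders one and two, in both arguments, are bounded by $\frac12$. Since $\|\psi\|_{q'}$ is a constant multiple of $\kappa^{1/q'}$, the order $q$ cannot be lowered for jointly smooth densities either.

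## G Proof of Theorem 3

We use the betting problem with $T=3$ and $|\psi|\le\frac14$, which we call *free*. Its *forced* variant adds the constraint $u_2=\upsilon(\xi_2)y_2$ for a given $\upsilon:\Xi\to[0,1]$. This variant also satisfies (A2) with $H=1$.

In all instances below, the points $X_i:=\xi_2^i$ are i.i.d. uniform. Fix measurable selections $w^i\in\mathcal W_i$, which are functions of $X_1,\dots,X_N$. Put $v_j=\psi(\xi^j_3)$ and $\varrho_i=\max_{w\in\mathcal W_i}w^\top v$.

*Step 1: From values to decisions.* The true and approximate first-stage objectives have the forms $y(\tau+G)$ and $y(\tau+\widehat G)$, with $|G|,|\widehat G|\le\frac14$. Specifically,
$$\widehat G_{\rm forced}=\max_{w\in\mathcal W_0}\sum_iw_i\,\upsilon(X_i)\varrho_i,\qquad\widehat G_{\rm free}=\max_{w\in\mathcal W_0}\sum_iw_i\min\{\varrho_i,0\}.$$
Let $0<\eta\le\frac12$. With the fee $\tau=-G-\eta$, the scheme has suboptimality $\eta$ whenever $\widehat G-G>\eta$. With $\tau=-G+\eta$, the same holds whenever $\widehat G-G<-\eta$.

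Suppose the instance lies in $\mathcal I(s)$ for all fees. Then $\operatorname{Prob}(|\widehat G-G|>\eta)\le2\operatorname{Reg}(s)/\eta$. Integration gives
$$\mathbb E|\widehat G-G|\le\eta_0+2\operatorname{Reg}(s)\log(1/\eta_0)\qquad\text{for all }\eta_0\in(0,1].\tag{G.1}$$

*Step 2: Small, frequent payoffs force local weights.* Write $\xi^{(l)}$ for the $l$-th coordinate of $\xi$. Let $a(\zeta)=2\zeta^{(1)}-1$ and $\psi=sa/4$. For $l=0,\dots,p$, consider the forced problem with stake $\upsilon_l$ and transition density $1+a(\zeta)\chi_l(\xi)$, where
$$\upsilon_0=1,\quad\chi_0(\xi)=\frac{\|\xi\|_2^2-p/3}{4p},\qquad\upsilon_l(\xi)=\xi^{(l)},\quad\chi_l(\xi)=\frac{1/2-\xi^{(l)}}{4p}\quad(l\ge1).$$
These densities integrate to one in each argument and satisfy (A4) with $M=2$. Since $|\psi|\le s/4$, the instances lie in $\mathcal I(s)$. Let $\mathcal E_1$ be the largest of their errors $\mathbb E|\widehat G-G|$. By homogeneity, $\mathcal E_1/s$ does not depend on the scale $s$ of the payoff.

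The set $\mathcal W_0$ is convex and permutation-invariant, so it contains $\mathbf e/N$. Hence $\widehat G\ge\frac1N\sum_{i,j}\upsilon_l(X_i)w^i_jv_j$. Also, $\mathbb E[v_j\,|\,X_1,\dots,X_N]=s\chi_l(X_j)/12$ and $G=s\,\mathbb E[\upsilon_l(X_i)\chi_l(X_i)]/12$. Therefore
$$\mathbb E\Big[\frac1N\sum_{i,j}w^i_j\,\upsilon_l(X_i)\big(\chi_l(X_j)-\chi_l(X_i)\big)\Big]\le\frac{12\,\mathcal E_1}s .$$
Add the inequality for $l=0$ to twice the inequalities for $l\ge1$. This gives
$$\mathbb E\Big[\frac1N\sum_{i,j}w^i_j\|X_j-X_i\|_2^2\Big]\le\frac{48p(1+2p)\,\mathcal E_1}s=:\frac{h^2}4 .$$

Let $I_i=\{j:\|X_j-X_i\|_2\le h\}$ and $n=4(1+N(2h)^p)$. By Markov's inequality, the expected average weight outside the sets $I_i$ is at most $\frac14$. Since $\mathbb E|I_i|\le n/4$, we also have $\operatorname{Prob}(|I_i|>n)\le\frac14$. Writing $w^i(I_i)=\sum_{j\in I_i}w^i_j$, we obtain
$$\mathbb E\Big[\frac1N\sum_iw^i(I_i)\,\mathbf 1\{|I_i|\le n\}\Big]\ge\frac12 .\tag{G.2}$$

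*Step 3: Local weights are noisy on rare payoffs.* Let $\xi_2$ and $\xi_3$ be independent and uniform, and put $\kappa=s^q$. Let $\psi$ equal $\frac14$ and $-\frac14$ on sets of measure $\kappa/2$ each, and zero elsewhere. Consider the free problem and the forced problem with $\upsilon=1$. Both have $G=0$ and lie in $\mathcal I(s)$. Let $\mathcal E_2$ be the larger of their two errors $\mathbb E|\widehat G|$.

Let $w^*$ attain $\widehat G_{\rm free}$, and let $F=\{i:\varrho_i\ge0\}$. If $i\in F$ and $j\notin F$, then $w^*_i\ge w^*_j$, since otherwise exchanging the two entries would increase the objective. Thus $w^*(F)\ge|F|/N$. Averaging $w^*$ over permutations of $F$ gives a maximizer with $w_i^*\ge1/N$ on $F$. Using this vector in $\widehat G_{\rm forced}$ yields
$$\widehat G_{\rm forced}-\widehat G_{\rm free}\ge\sum_{i\in F}w^*_i\varrho_i\ge\frac1N\sum_i\big(v^\top w^i\big)^+.\tag{G.3}$$

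Condition on $X_1,\dots,X_N$. The $v_j$ are then i.i.d. and symmetric. Apply Jensen's inequality first to remove the indices outside $I_i$, and then to average over permutations of $I_i$. With $\Sigma=4\sum_{j\in I_i}v_j$, this gives
$$\mathbb E\big(v^\top w^i\big)^+=\tfrac12\,\mathbb E\big|v^\top w^i\big|\ge\frac{w^i(I_i)}{8|I_i|}\,\mathbb E|\Sigma| .$$
We have $\mathbb E[\Sigma^2]=|I_i|\kappa$ and $\mathbb E[\Sigma^4]\le|I_i|\kappa(1+3|I_i|\kappa)$. By Hölder's inequality,
$$\mathbb E|\Sigma|\ge\frac{\mathbb E[\Sigma^2]^{3/2}}{\mathbb E[\Sigma^4]^{1/2}}\ge\frac{|I_i|\kappa}{\sqrt{1+3|I_i|\kappa}} .$$
Inequality (G.2) involves only the law of the points $X_i$, so it applies to the present instances. Combining it with (G.3) gives $2\mathcal E_2\ge\kappa/(16\sqrt{1+3n\kappa})$. Hence
$$\mathcal E_2\ge\frac{c\,\kappa}{\sqrt{1+\kappa N(\mathcal E_1/s)^{p/2}}} .\tag{G.4}$$

*Step 4: Conclusion.* Let $\mathcal E=\max\{\mathcal E_1,\mathcal E_2\}$. By (G.4), either $\mathcal E\ge cs^q$ or $\mathcal E^k\ge cs^{q+p/2}/N$. Since $(q+p/2)/k=1-\frac{2p}{(p+2)(p+4)}$, we get
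$$\mathcal E\ge\mathcal E_0:=c\min\Big\{s^q,\ N^{-1/k}s^{\,1-\frac{2p}{(p+2)(p+4)}}\Big\}\ge\frac cN .$$
Applying (G.1) with $\eta_0=\mathcal E_0/2$ proves (i).

For (ii), apply (G.1) to the instances of Step 2 at scale one, with $\eta_0=1/N$. This gives $\mathcal E_1/s\le CKN^{-1/k}\log N$. Since $1-p/(2k)=2/k$, inequality (G.4) yields
$$\mathcal E_2\ge c\,(K\log N)^{-p/4}\min\big\{\kappa,\ N^{-1/k}\sqrt\kappa\big\}.$$
Apply (G.1) once more, with $\eta_0$ equal to half of the right-hand side. Then $\log(1/\eta_0)\le CK\log N$, and (ii) follows. □
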